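# The price of converging test levels in recursive quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)$, where $m:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth, $X$ has an exponential moment, and $Y$ has a bounded density which is bounded away from zero near the quantile to be estimated. We study procedures which can sample $X$ but, like the Robbins-Monro procedure, learn in each step only whether $m$ exceeds a chosen level at a chosen point. Let $d\ge2$ or $p\le1$. If the level has to be the current estimate, then the optimal exponent of almost sure convergence is $\min\{1/2+p/d,\,1\}$. If the levels only have to approach the quantile almost surely at rate $n^{-\tau}$, then the optimal exponent is $1/2+p/d$ for $\tau<\min\{p,2\}/d$. For $\tau>\min\{p,2\}/d$ no exponent above $1$ is possible, however large $p$ is. The lower bounds use inputs with unbounded support and a function $m$ which does not depend on $n$.

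*AMS classification:* Primary 62L20; secondary 62G05, 62G20.

*Key words and phrases:* Quantile estimation, Robbins-Monro procedure, binary responses, importance sampling, individual lower bounds.

## 1 Introduction

Consider a simulation model with an $\mathbb R^d$-valued input $X$ of distribution $\mu$ and output $Y=m(X)$. Let $G$ be the distribution function of $Y$, fix $\alpha\in(0,1)$, and put $q_\alpha=\inf\{y:G(y)\ge\alpha\}$. We estimate $q_\alpha$ under the following assumptions.

- **(A1)** $\mathbf E\{e^{\|X\|}\}<\infty$.
- **(A2)** $m$ is $(p,C)$-smooth.
- **(A3)** $Y$ has a bounded density $g$, which is bounded away from zero near $q_\alpha$.

With independent copies $X_n$ of $X$ and gains $D_n$, the recursion of Robbins and Monro (1951) reads

$$Z_{n+1}=Z_n-\frac{D_n}{n}\left(I_{\{m(X_n)\le Z_n\}}-\alpha\right).$$

For suitable gains its error is roughly $n^{-1/2}$. It needs only a pass/fail response from each run of the model, and the level at which it tests is the current estimate. These two features explain its use in sensitivity experiments, see Wu (1985) and Joseph (2004). Lai and Robbins (1979) showed that in classical stochastic approximation the levels can be kept close to the root without asymptotic loss of accuracy.

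Kohler, Krzyżak and Walk (2014) accelerated the recursion by importance sampling. Under (A1)–(A3), for $X$ with unbounded support and $p\le d$, they obtained

$$|Z_n-q_\alpha|=O_{\mathbf P}\left(\log^{3+p/2}(n)\cdot n^{-1/2-p/(2d)}\right)\tag{1}$$

from order $n^2$ observations of $X$. Their recursion has both features above, but its sampling distribution comes from a surrogate built from up to $n$ additional exact values of $m$.

Here we determine the best exponent when the two features are required of every run of the model. Without a single exact value of $m$, the exponent in (1) can be replaced by $\min\{1/2+p/d,1\}$, which is larger for all $p<d$. This exponent is optimal for almost sure convergence if $d\ge2$ or $p\le1$, and hence in the whole range $p\le d$.

The saturation at $1/n$ is caused by the convergence of the levels. Put

$$\beta=\min\{p,2\}.$$

Up to logarithmic factors, pass/fail responses give the rate $n^{-1/2-p/d}$ for every $p$, with levels converging at rate $n^{-\beta/d}$. If $d\ge2$ and the levels converge almost surely at any faster polynomial rate, then no estimate can guarantee a rate faster than $1/n$. Thus for $d\ge 2$ and $p>d/2$, fast convergence of the levels costs a power of $n$ in accuracy. The reason is that $m$ may have a local minimum just below $q_\alpha$. A test at level $q_\alpha+t$ notices it only from a distance of about $t^{1/\beta}$, and the volumes searched in this way may have a finite sum.

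Quantile estimates which use surrogates and exact values of $m$ were studied by Cannamela, Garnier and Iooss (2008), Enss et al. (2016), Kohler et al. (2018) and Kohler and Tent (2020). The exponent $1/2+p/d$ itself is not new. It is the classical exponent of randomized integration, due to Bakhvalov (see Novak (1988)), and the surrogate importance sampling of the last two papers leads to it. Bernard et al. (2021) and Gu and Rey (2024) found optimal deterministic rates for Lipschitz functions under a level set condition, again from exact values.

Our first procedure borrows the idea of sampling where a classifier abstains from active learning (Cohn, Atlas and Ladner (1994), Zhang and Chaudhuri (2014)). It corrects the errors level by level, as in multilevel Monte Carlo (Giles (2015)). The last step of our second procedure is the importance sampling of Kohler et al. (2018). Part (a) of the lower bound adapts Bakhvalov's random signs, and both parts use a gliding hump argument to obtain a fixed function $m$.

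We write $\|x\|$ for the Euclidean norm and $x^{(1)}$ for the first coordinate of $x$, $|A|$ for the cardinality of $A$, and $\omega_d$ for the volume of the unit ball. Let $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $s$ and constant $C$. The constant in an almost sure $O$-bound may be random.

Section 2 describes the procedures and states the results. Section 3 contains the proofs.

## 2 Main results

In step $n$ a *procedure* chooses a point $U_n\in\mathbb R^d$, a level $T_n\in\mathbb R$ and an estimate $Z_n$, and then receives a response. The triple $(U_n,T_n,Z_n)$ is a measurable function of the earlier responses and of a random element $\xi$, which consists of independent copies of $X$ and independent random numbers. We consider three kinds of responses, in increasing order of information:

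- *binary:* $I_{\{m(U_n)\le T_n\}}$;
- *censored:* this indicator together with $\min\{m(U_n),T_n\}$;
- *exact:* $m(U_n)$.

Our two procedures use binary responses. They start with $z=0$ and run through stages $\nu=1,2,\dots$ In stage $\nu$ we put $M=2^{\nu d}$ and draw a *pool* $X_1,\dots,X_N$ of fresh copies of $X$, with $N$ specified below. Let $l=\max\{1,\|X_1\|,\dots,\|X_N\|\}$, and let $\mathcal Q_j$ be the subdivision of $[-l,l]^d$ into $2^{jd}$ congruent closed cubes. Points on common faces are assigned to one cube, and all ties are broken, by fixed rules.

Stage $\nu$ consists of $\nu^2$ rounds. During a round the estimate is $Z_n=z$, and the tests are used to compute an estimate $\hat G(z)$ of $G(z)$. The round ends with the update

$$z\leftarrow z-\frac1\nu\left(\hat G(z)-\alpha\right).\tag{2}$$

Write $y_i=I_{\{m(X_i)\le z\}}$. To *sample* a set $A\subseteq\{1,\dots,N\}$ means to draw $M$ indices from $A$, independently and uniformly, and to find their $y_i$ by tests at level $z$. If $A$ is empty, we make $M$ idle tests at level $z$ and set the corresponding sample mean to zero.

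**Procedure A.** Take $N=M^2$. Let $\mathcal P_j$ be the space of functions which are polynomials of total degree at most $d$ on each cube of $\mathcal Q_j$. A function $f\in\mathcal P_j$ *predicts* $y_i=1$ if $f(X_i)<-1$, predicts $y_i=0$ if $f(X_i)>1$, and *abstains* at $i$ otherwise. Start with $A_0=\{1,\dots,N\}$ and do the following for $j=0,\dots,\nu$.

1. Sample $A_j$. Among the $f\in\mathcal P_j$ which make no wrong prediction on this sample ($f=0$ is one), choose $f_j$ with the fewest abstentions in $A_j$. Let $A_{j+1}\subseteq A_j$ be the set where it abstains, and let $\hat y_i$ be its prediction for $i\in A_j\setminus A_{j+1}$.
2. Sample $A_j$ again. Let $\bar\zeta_j$ be the sample mean of $\zeta_i$, where $\zeta_i=y_i-\hat y_i$ for $i\in A_j\setminus A_{j+1}$ and $\zeta_i=0$ for $i\in A_{j+1}$.

Finally sample $A_{\nu+1}$, let $\bar y$ be the sample mean of the $y_i$, and set

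$$\hat G(z)=\frac1N\Big(\sum_{i\notin A_{\nu+1}}\hat y_i+\sum_{j=0}^{\nu}|A_j|\,\bar\zeta_j+|A_{\nu+1}|\,\bar y\Big).$$

**Theorem 1.** *Procedure A satisfies $T_n=Z_n$ for all $n$ and uses $O(n^2)$ observations of $X$ up to step $n$. If (A1)–(A3) hold for some $p,C>0$, then*

$$|Z_n-q_\alpha|=O\left(\log^{p+5}(n)\cdot n^{-\min\{1/2+p/d,\,1\}}\right)\quad a.s.$$

The second procedure lets the levels deviate a little from the estimate.

**Procedure B.** Take $N=\lceil M^{1+2p/d}\rceil$, $t=\nu^{p+1}2^{-\beta\nu}$ and $\Delta=\nu^{p+1}2^{-p\nu}$. Call $x$ *high* if $m(x)>z+t/2$ and *low* if $m(x)\le z-t/2$. Do the following for each $Q\in\mathcal Q_\nu$.

1. Test which vertices of $Q$ are high. Bisect each edge with exactly one high endpoint $\nu$ times, always keeping the half with exactly one high endpoint. Let $H_Q^+$ be the convex hull of the high points found. Construct $H_Q^-$ in the same way from low points.
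2. Let $E_Q$ be the set of pool points assigned to $Q$ which lie outside $H_Q^+\cup H_Q^-$. If it is nonempty, take a basis $\phi_1,\dots,\phi_D$ of the restrictions to $E_Q$ of the polynomials of degree at most $k$. Choose $u_1,\dots,u_D\in E_Q$ maximizing $|\det(\phi_a(u_b))_{a,b}|$. Estimate each $m(u_b)$ by bisecting the interval of levels $[z-t,z+t]$ exactly $\lceil p\nu\rceil$ times and taking the final midpoint. On $E_Q$, let $\hat m$ be the linear combination of the $\phi_a$ which interpolates these estimates.

Let $A$ be the set of $i$ with $X_i\in\bigcup_QE_Q$ and $|\hat m(X_i)-z|\le\Delta$. For $i\notin A$ with $X_i$ assigned to $Q$, put $\hat y_i=1$ if $X_i\in H_Q^-$, or if $X_i\in E_Q$ and $\hat m(X_i)<z-\Delta$. Otherwise put $\hat y_i=0$. Sample $A$, let $\bar y$ be the sample mean of the $y_i$, and set

$$\hat G(z)=\frac1N\Big(\sum_{i\notin A}\hat y_i+|A|\,\bar y\Big).$$

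**Theorem 2.** *Let $p,C>0$. Under (A1)–(A3), Procedure B satisfies almost surely*

$$|T_n-q_\alpha|=O\left(\log^{4p+4}(n)\cdot n^{-\beta/d}\right)\quad\text{and}\quad|Z_n-q_\alpha|=O\left(\log^{4p+4}(n)\cdot n^{-1/2-p/d}\right).$$

In the following lower bounds $\mu$ is chosen first, so the procedure may know it. The main assertion is part (b).

**Theorem 3.** *Let $p,C>0$, and let $(a_n)$ and $(t_n)$ be positive sequences.*

*(a) Assume $a_n=o(n^{-1/2-p/d})$. There is a distribution $\mu$ with unbounded support and (A1) such that for every procedure with exact responses there is an $m$ with (A2), (A3) and*

$$\limsup_{n\to\infty}\frac{|Z_n-q_\alpha|}{a_n}=\infty\quad a.s.$$

*(b) Assume that $d\ge2$ or $p\le1$, and that*

$$a_n=o(1/n)\quad\text{and}\quad\sum_{n=1}^\infty t_n^{d/\beta}<\infty.$$

*There is a distribution $\mu$ with unbounded support and (A1), depending only on $d$ and $\alpha$, such that for every procedure with censored responses there is an $m$ with (A2), (A3) and*

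$$\limsup_{n\to\infty}\max\left\{\frac{T_n-q_\alpha}{t_n},\ \frac{|Z_n-q_\alpha|}{a_n}\right\}=\infty\quad a.s.$$

Call $(\tau,\gamma)$ *attainable* if some procedure with binary responses satisfies $|T_n-q_\alpha|=O(n^{-\tau})$ and $|Z_n-q_\alpha|=O(n^{-\gamma})$ a.s. for every model with (A1)–(A3). Since $T_n$ is itself an estimate, only $\tau\le\gamma$ is of interest. The three theorems, with $t_n=n^{-\tau}$ and $a_n=n^{-\gamma}$, give the following.

**Corollary 1.** *Let $d\ge2$ or $p\le1$, let $0<\tau\le\gamma$ with $\tau\ne\beta/d$, and put*

$$\Gamma(\tau)=\begin{cases}1/2+p/d,&\tau<\beta/d,\\ \min\{1/2+p/d,\,1\},&\tau>\beta/d.\end{cases}$$

*Then $(\tau,\gamma)$ is attainable if $\gamma<\Gamma(\tau)$ and is not attainable if $\gamma>\Gamma(\tau)$. Among procedures with $T_n=Z_n$, the supremum of the attainable exponents is $\min\{1/2+p/d,1\}$.*

**Remark 1.** Procedure A depends only on $d$ and $\alpha$, so it adapts to $p$, $C$, $\mu$ and the bounds on $g$. Both procedures store the pool. They are not designed to save space or computing time, and the logarithmic factors are not optimized.

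**Remark 2.** For $p\ge2$, the function constructed for Theorem 3(b) is infinitely differentiable with bounded derivatives of every order. For $d\ge5$, the summability condition already holds when $t_n$ has the classical order $(\log\log n/n)^{1/2}$.

**Remark 3.** The proof of Theorem 3(a) finds large errors at deterministic times, so it also excludes $|Z_n-q_\alpha|=O_{\mathbf P}(a_n)$. Part (b) concerns almost sure bounds, and its proof uses the unbounded support, which is also assumed for (1). We make no corresponding claim for bounded inputs or for levels which converge only in probability.

## 3 Proofs

### 3.1 Proof of Theorems 1 and 2

Let $B$ be an upper bound on $g$ and put $p_0=\min\{p,d/2\}$. Set $\gamma=1/2+p_0/d$ for Procedure A and $\gamma=1/2+p/d$ for Procedure B. The letter $c$ denotes constants which may change from line to line and may depend on the model, but not on $\nu$, $j$ or $z$.

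*First step: approximation and the pool.* Fix $\kappa\in\mathbb N_0$. For every $l\ge1$, $j\ge0$ and $Q\in\mathcal Q_j$ there is a polynomial $P$ of degree at most $\kappa$ with

$$\sup_Q|m-P|\le c\,l^p\,2^{-j\min\{p,\kappa+1\}}.\tag{3}$$

For $\kappa\ge k$, take a Taylor polynomial of degree $k$. For $\kappa<k$, note that the derivatives of order $k$ are $O(l^s)$ on $[-l,l]^d$. By integration, those of order $\kappa+1$ are $O(l^{p-\kappa-1})$, so a Taylor polynomial of degree $\kappa$ satisfies (3).

Let $G_N$ be the empirical distribution function of $m(X_1),\dots,m(X_N)$, and put $\eta=\sqrt{\nu/N}$. Call the pool *good* if $l\le c_1\nu$ and $\sup|G_N-G|\le\eta$. We have $\log N=O(\nu)$. Hence, for $c_1$ large, Markov's inequality with (A1) and the Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)) show that the pool is good with probability at least $1-ce^{-\nu}$. A good pool satisfies

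$$|\{i:|m(X_i)-z|\le u\}|\le N(2Bu+2\eta)\qquad(z\in\mathbb R,\ u\ge0).\tag{4}$$

In the next four steps we condition on a good pool and on everything preceding a given round. We show for all sufficiently large $\nu$ that

$$\mathbf P\{|\hat G(z)-G(z)|>r_\nu\}\le c\,\nu e^{-\nu},\qquad\text{where } r_\nu=c_2\,\nu^{p+2}M^{-\gamma}.\tag{5}$$

Since $\eta\le\sqrt\nu M^{-\gamma}$, it suffices to prove this with $G_N$ in place of $G$.

*Second step: in Procedure A,*

$$|A_j|\le cN\nu^p2^{-jp_0}\qquad(j=0,\dots,\nu+1).\tag{6}$$

Let $j\le\nu$. By (3) there is $P\in\mathcal P_j$ with $|m-P|\le\delta_j:=c\nu^p2^{-jp_0}$ on $[-l,l]^d$. Consider $f=(P-z)/\delta_j\in\mathcal P_j$. If $f(X_i)<-1$ then $m(X_i)<z$, and if $f(X_i)>1$ then $m(X_i)>z$. So $f$ never predicts wrongly and is a candidate for $f_j$. It abstains only where $|m(X_i)-z|\le2\delta_j$.

The choice of $f_j$ and (4) now give $|A_{j+1}|\le N(4B\delta_j+2\eta)$. Since $\eta\le cM^{-1/2}\le c2^{-jp_0}$, this proves (6).

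*Third step: proof of (5) for Procedure A.* The vector space $\mathcal P_j$ contains the constants and has dimension $D_j=\binom{2d}{d}2^{jd}$. The sets $\{f\ge0\}$, $f\in\mathcal P_j$, therefore have VC dimension at most $D_j$ and cut at most $(N+1)^{D_j}$ subsets out of the pool (Györfi et al. (2002), Chapter 9). The predictions of $f$ are determined by $\{1+f\ge0\}$ and $\{1-f\ge0\}$. Hence there are at most $(N+1)^{2D_j}$ patterns of predictions. Put

$$\pi_j=\frac{2D_j\log(N+1)+\nu}{M}\le\frac{c\,\nu2^{jd}}{M}.$$

Given $A_j$, a pattern which is wrong on more than $\pi_j|A_j|$ indices of $A_j$ survives the first sample with probability at most $e^{-\pi_jM}$. By the union bound, with probability at least $1-e^{-\nu}$ we have $\zeta_i\ne0$ for at most $\pi_j|A_j|$ indices $i\in A_j$.

On this event, $\bar\zeta_j$ is conditionally a mean of $M$ independent variables in $[-1,1]$ with second moment at most $\pi_j$. By Bernstein's inequality, with conditional probability at least $1-2e^{-\nu}$,

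$$\Big||A_j|\,\bar\zeta_j-\sum_{i\in A_j\setminus A_{j+1}}(y_i-\hat y_i)\Big|\le|A_j|\Big(\sqrt{\frac{2\pi_j\nu}{M}}+\frac{4\nu}{3M}\Big)\le c\,|A_j|\,\frac{\nu2^{jd/2}}{M}.$$

By Hoeffding's inequality, with probability at least $1-2e^{-2\nu}$ the term $|A_{\nu+1}|\bar y$ is within $|A_{\nu+1}|\sqrt{\nu/M}$ of $\sum_{i\in A_{\nu+1}}y_i$. Add these bounds and use (6) and $p_0\le d/2$. Outside an event of probability at most $c\nu e^{-\nu}$ we obtain

$$|\hat G(z)-G_N(z)|\le\frac{c\,\nu^{p+1}}{M}\sum_{j=0}^\nu2^{j(d/2-p_0)}+c\,\nu^p2^{-\nu p_0}\sqrt{\frac\nu M}\le c\,\nu^{p+2}M^{-1/2-p_0/d}.$$

*Fourth step: in Procedure B, for large $\nu$ and all $Q\in\mathcal Q_\nu$,*

$$m>z\ \text{ on }H_Q^+,\qquad m<z\ \text{ on }H_Q^-,\qquad|m-z|\le t\ \text{ on }E_Q.\tag{7}$$

Apply (3) with $\kappa=1$ and with $\kappa=0$, and note that $2\min\{p,1\}\ge\beta$. This gives a number $\varepsilon=c\nu^p2^{-\beta\nu}$ with two properties. There is an affine function $\Lambda$ with $|m-\Lambda|\le\varepsilon$ on $Q$, and $m$ varies by at most $\varepsilon$ on each cube of $\mathcal Q_{2\nu}$. For large $\nu$ we have $6\varepsilon<t\le1$.

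At high points $\Lambda>z+t/2-\varepsilon$. By convexity the same holds on $H_Q^+$, so that $m>z+t/2-2\varepsilon>z$ there.

Every $x\in Q$ with $m(x)>z+t$ belongs to the polytope $\Pi=Q\cap\{\Lambda\ge z+t-\varepsilon\}$. We show that $\Pi\subseteq H_Q^+$. Each vertex $v$ of $\Pi$ lies on an edge $[x_0,x_1]$ of $Q$, labelled so that $\Lambda(x_0)\le\Lambda(x_1)$. Then $m(x_1)\ge z+t-2\varepsilon$, so $x_1$ is high. If $x_0$ is also high, then $v\in H_Q^+$. Otherwise the bisection of this edge ends with a high point $x'$ and a point $x''$ which is not high, both in one cube of $\mathcal Q_{2\nu}$. Then

$$\Lambda(x')\le m(x'')+2\varepsilon\le z+t/2+2\varepsilon<\Lambda(v)\le\Lambda(x_1),$$

and so $v\in[x',x_1]\subseteq H_Q^+$.

Hence $m\le z+t$ on $E_Q$. The symmetric argument for low points completes the proof of (7).

*Fifth step: proof of (5) for Procedure B.* By (7), the estimate of each $m(u_b)$ has error at most $t2^{-p\nu}\le2^{-p\nu}$. By Cramer's rule and the maximality of the determinant, the Lagrange basis functions for $u_1,\dots,u_D$ are bounded by $1$ in absolute value on $E_Q$. Interpolation reproduces on $E_Q$ the polynomial from (3) with $\kappa=k$, whose error is at most $\delta=c\nu^p2^{-p\nu}$. Since $D\le\binom{k+d}{d}$, for large $\nu$ we get

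$$|\hat m-m|\le\delta+D(\delta+2^{-p\nu})\le\Delta\quad\text{on }E_Q.$$

Together with (7), this shows that $\hat y_i=y_i$ for all $i\notin A$. It also gives $|A|\le N(4B\Delta+2\eta)\le cN\Delta$ by (4). By Hoeffding's inequality, $|\hat G(z)-G_N(z)|\le c\Delta\sqrt{\nu/M}$ with probability at least $1-2e^{-2\nu}$. This implies (5).

*Sixth step: the recursion.* By (5) and the Borel-Cantelli lemma, almost surely $|\hat G(z)-G(z)|\le r_\nu$ in all rounds of all sufficiently late stages. Fix such an outcome.

Choose $b,\epsilon>0$ with $g\ge b$ on $[q_\alpha-\epsilon,q_\alpha+\epsilon]$, and put $\rho_\nu=r_\nu/b$. Let $\theta$ and $\theta'$ be the values of $|z-q_\alpha|$ before and after an update (2). The number $G(z)-\alpha$ has the sign of $z-q_\alpha$, and its absolute value lies between $b\min\{\theta,\epsilon\}$ and $B\theta$. For large $\nu$ we have $\nu\ge B$ and $\rho_\nu\le\epsilon/2$, and therefore

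$$\theta'\le\theta-\frac b\nu\left(\min\{\theta,\epsilon\}-\rho_\nu\right).$$

While $\theta>\epsilon$, each of the $\nu^2$ rounds of stage $\nu$ reduces $\theta$ by at least $b\epsilon/(2\nu)$. So eventually $\theta\le\epsilon$. From then on

$$\theta'-\rho_\nu\le(1-b/\nu)(\theta-\rho_\nu),$$

and in particular $\theta'\le\max\{\theta,\rho_\nu\}\le\epsilon$.

Let $\theta_\nu$ be the error at the start of stage $\nu$. Then $\theta_{\nu+1}\le\rho_\nu+e^{-b\nu}\theta_\nu$ for large $\nu$. Since $\rho_\nu/\rho_{\nu+1}$ is bounded and $e^{-b\nu}\to0$, the sequence $\theta_\nu/\rho_\nu$ is bounded. Hence $|Z_n-q_\alpha|=O(r_\nu)$ uniformly over the steps $n$ of stage $\nu$. In Procedure B we also have $|T_n-Z_n|\le t$ and $r_\nu=O(t)$.

Each round takes between $M$ and $c\nu M$ tests. A step $n$ of stage $\nu$ therefore satisfies $2^{-d}M\le n\le c\nu^3M$. It follows that $\nu=O(\log n)$ and $1/M=O(\log^3(n)/n)$, which gives the stated rates. Procedure A has drawn $O(M^2)=O(n^2)$ copies of $X$ by step $n$. $\square$

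### 3.2 Proof of Theorem 3

We construct a $(p,C_0)$-smooth function, where $C_0$ depends only on $p$ and $d$. The result for general $C$ follows by rescaling function values, levels and estimates. In part (a) we put $t_n=\infty$, so that both parts can be treated together.

*First step: a family of models.* For $i\ge0$ let $o_i=(5i,0,\dots,0)$ and $W_i=o_i+[-1,2]^d$. Fix an infinitely differentiable $\chi:\mathbb R^d\to[0,1]$ which equals $1$ on $[0,1]^d$ and vanishes outside $[-1,2]^d$. We consider

$$\mu=\sum_{i\ge0}w_i\,\mathrm{Unif}(o_i+S_i),\qquad m(x)=3+\sum_{i\ge0}\chi(x-o_i)\big(f_i(x-o_i)-3\big).\tag{8}$$

Here $S_0=[0,1]^d$, $f_0(x)=x^{(1)}$ and $w_0=1-\sum_{i\ge1}w_i$. For $i\ge1$, the function $f_i$ is either the *default* $3+x^{(1)}$, in which case $m\ge2$ on $W_i$, or one of the *alternatives* defined next. Put $\alpha_0=\min\{\alpha,1-\alpha\}$.

For part (a), choose even integers $J_i\ge i$ so large that $K_i=J_i^d$ satisfies

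$$a_{K_i/2}\cdot K_i^{1/2+p/d}\le e^{-7i}.\tag{9}$$

With $v$ ranging over $\{0,\dots,J_i-1\}^d$, put

$$h_i=1/J_i,\qquad w_i=\alpha_0e^{-6i}h_i^p,\qquad S_i=\bigcup_vh_i\big(v+[1/3,2/3]^d\big).$$

Fix an infinitely differentiable $\psi$ with support in $(0,1)^d$ and $\psi(x)=1+x^{(1)}$ on $[1/3,2/3]^d$. The alternatives are

$$f_i(x)=y+h_i^p\sum_v\sigma_v\,\psi(x/h_i-v),\qquad y\in(0,1),\ \sigma_v\in\{-1,1\}.\tag{10}$$

For part (b), put $w_i=\alpha_0e^{-6i}$ and $S_i=[0,1]^d$. The alternatives are

$$f_i(x)=y+\|x-u\|^\beta-r^\beta,\qquad y\in(0,1),\ u\in[1/4,3/4]^d,\ 0<r\le1/4.\tag{11}$$

In both cases $\mu$ has unbounded support and satisfies (A1). On $[-1,2]^d$, all the $f_i$ have uniformly bounded derivatives up to order $k$, and those of order $k$ are uniformly Hölder continuous with exponent $s$. For (10) this follows from the scaling and the disjoint supports. For (11) it holds because $\|x\|^p$ is $(p,c)$-smooth for $p\le2$, while $\|x\|^2$ is a polynomial. The sets $W_i$ are at distance at least $2$ from each other, so every $m$ in (8) is $(p,C_0)$-smooth.

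Component $i\ge1$ contributes at most $ce^{-6i}$ to the density of $Y$. Indeed, under $\mathrm{Unif}(S_i)$ the default has a density bounded by $3^d$, and (10) has a density bounded by $3h_i^{-p}$. For (11), the set $\{\|x-u\|^\beta\le\lambda\}$ has volume $\omega_d\lambda^{d/\beta}$. This has a bounded derivative in $\lambda$ on bounded intervals, because the hypothesis of (b) means that $\beta\le d$. So all the densities have a common bound $B$.

Moreover, $g\ge w_0\ge1/2$ on $(0,1)$, and $G(0)\le1-w_0<\alpha<w_0\le G(1)$. Thus $q_\alpha\in(0,1)$ and (A3) holds. If two models with quantiles $q'$ and $q''$ differ only in the $f_i$ with $i\in\mathcal I$, the lower bound on $g$ gives

$$|q'-q''|\le2\sum_{i\in\mathcal I}w_i.\tag{12}$$

Fix a procedure, and run it on all models with the same $\xi$. The next two steps prove the following.

**Claim.** *Let $m'$ be a model (8) with finitely many alternatives, and let $L,n_0,i_0\in\mathbb N$. One can replace a single default $f_i$, $i\ge i_0$, by an alternative and choose $n_1>n_0$ so that the run on the new model $m''$, with quantile $q''$, satisfies*

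$$\mathbf P\big\{\exists n\in(n_0,n_1]:\ T_n-q''>Lt_n\ \text{ or }\ |Z_n-q''|>La_n\big\}\ge1-2^{-L}.\tag{13}$$

Let $G'$ and $G''$ be the distribution functions of the two models, and let $q'$ be the quantile of $m'$. We may assume that all $f_i$ with $i\ge i_0$ are defaults in $m'$. By Fubini's theorem it suffices to prove (13) for an alternative drawn at random, independently of $\xi$.

*Second step: the claim in part (a).* Write $K=K_i$ and $n=n_1=K/2$. Use (10) with $y=q'$ and independent uniform signs, and let $\Sigma$ be the number of negative signs. For $|z-q'|\le h_i^p$ we have

$$G''(z)=G'(z)+w_i\Sigma/K.$$

By (12) this applies to $z=q''$, so $\Sigma=K(\alpha-G'(q''))/w_i$. Hence $|Z_n-q''|\le La_n$ implies

$$\big|\Sigma-K(\alpha-G'(Z_n))/w_i\big|\le KBLa_n/w_i.$$

Each exact response depends on at most one sign, whose index is determined by the test point. Condition on $\xi$ and on the signs met in the first $n$ steps. Then $Z_n$ is fixed, while the other signs, at least $K/2$ of them, remain independent and uniform. So every value of $\Sigma$ has conditional probability at most $\sqrt{2/K}$. By (9),

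$$\mathbf P\{|Z_n-q''|\le La_n\}\le\Big(1+\frac{2KBLa_n}{w_i}\Big)\sqrt{\frac2K}\le\sqrt{\frac2K}+\frac{3BL}{\alpha_0}e^{-i}.$$

For large $i$ this is at most $2^{-L}$, and $n_1>n_0$.

*Third step: the claim in part (b).* Put $\epsilon=2^{-L-2}$ and $c_3=2^{d+d/\beta}\omega_d$. Enlarging $n_0$ only strengthens the claim, so we may assume that

$$Lt_n\le1\ \text{ for }n>n_0\qquad\text{and}\qquad c_3\sum_{n>n_0}(Lt_n)^{d/\beta}\le\epsilon.$$

Let $(U_n',T_n',Z_n')$ be the run on $m'$. The sets $W_i$ move to infinity, so we can fix $i\ge i_0$ such that, with probability at least $1-\epsilon$,

$$U_n'\notin W_i\qquad(n\le n_0).\tag{14}$$

For $n_1>n_0$ put $\lambda=2La_{n_1}/\epsilon$. Draw $y$ uniformly from $(q'-\lambda,q')$ and, independently, $u$ uniformly from $[1/4,3/4]^d$. Define $r>0$ by

$$w_i\,\omega_dr^d=\alpha-G'(y).$$

Then $r^d\le B\lambda/(w_i\omega_d)$. Since $na_n\to0$, we can fix $n_1$ so large that always $y>0$, $r\le1/4$ and $c_3n_1r^d\le\epsilon$. Use the alternative (11) with these parameters. The ball of radius $r$ around $u$ lies in $[0,1]^d$, so $G''(y)=G'(y)+w_i\omega_dr^d=\alpha$. Thus $q''=y$.

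The run on $m'$ is independent of $(y,u)$. Hence the event

$$|Z'_{n_1}-y|>La_{n_1}\tag{15}$$

fails with probability at most $2La_{n_1}/\lambda=\epsilon$. Consider also the event

$$\|U_n'-o_i-u\|^\beta>r^\beta+Lt_n\qquad(n_0<n\le n_1).\tag{16}$$

The density of $u$ is bounded by $2^d$. So, given $\xi$ and $y$, this event fails with probability at most

$$2^d\omega_d\sum_{n_0<n\le n_1}(r^\beta+Lt_n)^{d/\beta}\le c_3n_1r^d+c_3\sum_{n>n_0}(Lt_n)^{d/\beta}\le2\epsilon.$$

Therefore (14)–(16) hold together with probability at least $1-2^{-L}$.

Assume that they hold, and that the run on $m''$ satisfies $T_n\le y+Lt_n$ for $n_0<n\le n_1$; otherwise the event in (13) already occurs. We show by induction that the two runs coincide up to step $n_1$. If the earlier responses agree, then so do the triples chosen in step $n$. If $U_n\notin W_i$, then $m'(U_n)=m''(U_n)$ and the responses agree. If $U_n\in W_i$, then $n>n_0$ by (14), and

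$$T_n\le y+Lt_n<2\le m'(U_n).$$

Furthermore, $m''(U_n)$ is a convex combination of $3$ and the alternative $f_i(U_n-o_i)$, and the latter exceeds $y+Lt_n$ by (16). So $m''(U_n)>T_n$ as well, and both censored responses equal $(0,T_n)$.

It follows that $Z_{n_1}=Z'_{n_1}$, and (15) shows that the event in (13) occurs.

*Fourth step: passage to a single function.* Let $m_0$ have only defaults, and put $n(0)=i(0)=1$. Suppose that $m_{L-1}$, $n(L-1)$ and $i(L-1)$ have been constructed. Choose $i_0>i(L-1)$ so large that

- with probability at least $1-2^{-L}$, the run on $m_{L-1}$ avoids $\bigcup_{i\ge i_0}W_i$ up to step $n(L-1)$, and
- $2\sum_{i\ge i_0}w_i\le\min\{a_n,t_n\}$ for all $n\le n(L-1)$.

Apply the claim with $m'=m_{L-1}$ and $n_0=n(L-1)$. Call the new model $m_L$ and the modified index $i(L)$, and put $n(L)=n_1$.

Let $m$ be the model (8) which contains all the alternatives chosen in this way, and let $q_\alpha$ be its quantile. By the first step it satisfies (A2) and (A3). It differs from $m_L$ only on the sets $W_i$ with $i\ge i(L+1)$. So the runs on $m$ and $m_L$ coincide up to step $n(L)$ with probability at least $1-2^{-L-1}$. By (12), the two quantiles differ by at most $\min\{a_n,t_n\}$ for every $n\le n(L)$.

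Now use (13). For $L\ge2$, with probability at least $1-2^{1-L}$ the run on $m$ has a step $n\in(n(L-1),n(L)]$ with

$$T_n-q_\alpha>(L-1)t_n\qquad\text{or}\qquad|Z_n-q_\alpha|>(L-1)a_n.$$

By the Borel-Cantelli lemma, this happens almost surely for all large $L$. Both parts of the theorem follow. $\square$
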